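\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\II}{\mathrm{II}}

\begin{document}
\title{A Sharp Restricted Isometry Threshold for Subspace Pursuit
with Prior Support Quality Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the modified subspace pursuit (M-SP) of Rao and Lau,
which recovers a chunk-sparse signal using a prior support of known quality.
Their guarantee needs a block restricted isometry constant below $0.246$ on the
union of three supports. We show that the same algorithm is stable once the
constant on the union of only two supports is below an explicit algebraic number
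$\delta_*=0.46267\ldots$, and that no larger number has this property. The noise
amplification is $O(1/\Delta)$ at distance $\Delta$ from the threshold, and this
order is also optimal. As a special case, $\delta_{2s}<\delta_*$ is the sharp
condition of order $2s$ for conventional subspace pursuit. Finally, we apply the
bound to massive MIMO channel estimation.
\end{abstract}

\section{Introduction}

Compressive sensing (CS) seeks to recover an $s$-sparse vector $\mathbf{x}$ from
an under-determined system $\mathbf{y}=\Phi\mathbf{x}$. Uniform guarantees are
usually stated through the constants $\delta_k$ of the restricted isometry
property (RIP) \cite{CT}. The order $k=2s$ is the natural one, because it
measures how well $\Phi$ separates two $s$-sparse signals. Sharp conditions are
known for $l_1$ minimization, namely $\delta_{2s}<1/\sqrt2$ \cite{DG,CZ}, and for
orthogonal matching pursuit run for $s$ steps \cite{Mo}. For subspace pursuit
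(SP) \cite{DM}, the known conditions have order $3s$. The bound on $\delta_{3s}$
was raised from $0.205$ \cite{DM} to $0.325$ \cite{LBJ} and then to $0.4859$ by
Song, Xia and Liu \cite{SXL}, the best published value that we know of. Related
thresholding algorithms are treated in \cite{Fou,ZL}. Through the standard
inequality $\delta_{3s}\le2\delta_{2s}$, the result of \cite{SXL} gives only
$\delta_{2s}<0.243$.

In many applications, an earlier estimate of the support is also available
\cite{VL}. Sharp conditions with such information exist for weighted $l_1$
minimization \cite{CL} and for orthogonal matching pursuit \cite{GC}. Rao and Lau
\cite{RL} added a parameter describing the \emph{quality} of the prior support
and designed M-SP to use it. Their main result \cite[Thm.~1]{RL} bounds the
distortion when $\delta_{s_2|d}<0.246$, where $s_2$ bounds the size of a union of
three candidate supports.

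In this paper, we replace $s_2$ by the corresponding size $s_1\le s_2$ for two
supports, and we find the best constant at that order. Table~\ref{tab} compares
the conditions. Two difficulties have to be overcome:
\begin{itemize}
\item \textbf{Three Supports in One Iteration}: An iteration involves the true,
the current and the newly selected support, and the RIP of order $s_1$ does not
cover their union. We average over subsets of the union that are compatible with
the prior information.
\item \textbf{Joint Analysis of Merging and Refinement}: To lose nothing in the
constant, we treat both steps in a single inequality. It has to concern the
residue itself, since M-SP halts as soon as the residue fails to decrease.
\end{itemize}
Several ingredients have precedents. Averaging RIP inequalities over sparse
vectors is the method of Cai and Zhang \cite{CZ}. The residue serves as the
measure of progress in \cite{DM,JTD,RL}. Adding valid inequalities with tuned
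multipliers is in the spirit of performance estimation \cite{DT}. Rank-one
perturbations of the identity give the extremal matrices for $l_1$ minimization
in \cite{DG,CZ}.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}\hline
Result & Algorithm & Two supports & Three supports\\\hline
Rao and Lau \cite{RL} & M-SP & not stated & $\delta_{s_2|d}<0.246$\\
Song, Xia and Liu \cite{SXL} & SP & $\delta_{2s}<0.243$ (implied) & $\delta_{3s}<0.4859$\\
This paper & SP and M-SP & $\delta_{s_1|d}<0.46267\ldots$ (sharp) & $\delta_{s_2|d}<1/2$\\\hline
\end{tabular}
\caption{Sufficient conditions. For SP, $d=1$, $s_1=2s$ and $s_2=3s$.}\label{tab}
\end{table}

Section II recalls the model and the algorithm. Section III gives the recovery
guarantee, Section IV shows its optimality, and Section V applies it to channel
estimation. The proofs are in the Appendix.

\textit{Notations}: We write
$\langle\mathbf{A},\mathbf{B}\rangle=\mathrm{Re}\,\mathrm{tr}(\mathbf{A}^H\mathbf{B})$,
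and $\|\cdot\|$ is the associated Frobenius norm. For an array $k$ made of chunks
$k_i$, the array $k_U$ keeps the chunks indexed by $U$ and is zero elsewhere. For
a self-adjoint operator $B$, we put $B[k]=\langle k,Bk\rangle$.

\section{System Model}

\subsection{Compressive Sensing Model}

As in \cite{RL}, we observe
\[
\Y=\Phi\X+\N,\qquad \eta\triangleq\|\N\|,
\]
where $\Phi\in\mathbb{C}^{M\times Kd}$ and $\X\in\mathbb{C}^{Kd\times L}$ is a
stack of $K$ chunks of size $d\times L$. At most $\bar s$ chunks are non-zero,
and their indices form the support of $\X$.

\subsection{Prior Support Information}

We are given a set $T_0\subseteq\{1,\dots,K\}$ and an integer $s_c$, with
$0\le s_c\le|T_0|\le\bar s$, such that at least $s_c$ indices of the support lie
in $T_0$. Put $s_u=\bar s-s_c$.

\begin{definition}[Admissible Support]
A set $U$ is \emph{admissible} if $|U|=\bar s$ and $|U\cap T_0|\ge s_c$.
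\end{definition}

A set $U$ is contained in an admissible set exactly when $|U|\le\bar s$ and
$|U\setminus T_0|\le s_u$. We fix an admissible set $T$ containing the support of
$\X$. Unions of two and of three admissible sets have size at most
\[
s_1\triangleq\min(2\bar s,\,|T_0|+2s_u)\quad\text{and}\quad
s_2\triangleq\min(3\bar s,\,|T_0|+3s_u),
\]
respectively. These are the numbers $s_1,s_2$ of \cite{RL}.

\subsection{The M-SP Algorithm}

For an array $k$, let $\mathrm{Sel}(k)$ consist of the indices of the $s_c$
largest chunks in $T_0$, together with those of the $s_u$ largest among all
remaining chunks. This set is admissible, and exchanging indices one at a time
shows that
\begin{equation}\label{opt}
\|k_U\|\le\|k_{\mathrm{Sel}(k)}\|\quad\text{for every subset $U$ of an admissible set.}
\end{equation}
M-SP \cite[Alg.~1]{RL} has a threshold $\gamma\ge0$. It starts from
$S_0=\emptyset$, $\hat\X_{(0)}=0$, $\R_{(0)}=\Y$ and repeats the following for
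$l=0,1,\dots$
\begin{itemize}
\item \emph{Merging}: Put $J=\mathrm{Sel}(\Phi^H\R_{(l)})$ and $A=S_l\cup J$.
\item \emph{Refinement}: Let $z$ be the least squares (LS) fit to $\Y$ supported
on $A$, and put $S_{l+1}=\mathrm{Sel}(z)$.
\item \emph{Estimation}: Let $\hat\X_{(l+1)}$ be the LS fit supported on
$S_{l+1}$, and put $\R_{(l+1)}=\Y-\Phi\hat\X_{(l+1)}$.
\item \emph{Stopping}: If $\|\R_{(l+1)}\|\le\gamma$, return
$\hat\X=\hat\X_{(l+1)}$. Otherwise, if $\|\R_{(l+1)}\|\ge\|\R_{(l)}\|$, return
$\hat\X=\hat\X_{(l)}$.
\end{itemize}
Ties are broken arbitrarily, except that the refinement prefers zero chunks
inside $A$ to those outside, so that $S_{l+1}\subseteq A$. For $d=L=1$ and
$s_c=0$, the iteration is that of conventional SP.

\section{Performance Analysis of M-SP}

\begin{center}
\fbox{Challenge 1: Bound the distortion and the running time of M-SP using the
block-RIP of order $s_1$.}
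\end{center}

\subsection{Preliminaries}

\begin{definition}[Block-RIP \cite{EM}]
The constant $\delta_{j|d}$ is the least $\delta$ such that
$\big|\|\Phi k\|^2-\|k\|^2\big|\le\delta\|k\|^2$ for all $k$ with at most $j$
non-zero chunks. It does not depend on $L$.
\end{definition}

\begin{definition}[The Threshold]
Let $r=0.766227\ldots$ be the only positive root of
\begin{equation}\label{quintic}
2r^5+9r^4+8r^3-8r^2-2r-1=0,
\end{equation}
and put
\[
\kappa=r^2+r+\frac{2r}{r^2+2r-1}=2.72213\ldots,\qquad
\delta_*=\frac{\kappa-1}{\kappa+1}=0.46267\ldots
\]
\end{definition}

For a fixed iteration, write $S=S_l$, $S'=S_{l+1}$ and $W=A\setminus(S\cup T)$.
The set $T\cup A$ has
\[
n\triangleq\max(0,\,|T\cup A|-s_1)
\]
indices too many for the RIP to apply. The next lemma supplies three disjoint
ways of removing them.

\begin{lemma}[Removable Indices]\label{lem:pairs}
There are pairwise disjoint sets
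\[
W_\I\subseteq W\setminus S',\quad S_\I\subseteq S\cap S',\quad
W_\II\subseteq W\cap S',\quad S_\II\subseteq S\setminus(S'\cup T),\quad
T_\I,T_\II\subseteq T\setminus A
\]
with $|W_j|=|S_j|=|T_j|$ for $j\in\{\I,\II\}$ and $|S_\I|+|S_\II|=n$, such that
\begin{equation}\label{prune}
\|z_{S_\II}\|\le\|z_{W_\II}\|,\qquad
\|z_{(T\cap A)\setminus S'}\|\le\|z_V\|,\qquad
\text{where } V\triangleq S'\setminus(T\cup S_\I\cup W_\II).
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix \ref{app:pairs}.\end{IEEEproof}

\subsection{Recovery Distortion and Convergence Speed}

Define the margin
\begin{equation}\label{margin}
\Delta\triangleq\max\left(\delta_*-\delta_{s_1|d},\ \tfrac12-\delta_{s_2|d}\right).
\end{equation}
The first entry is the subject of this paper. The second is a by-product, which
we include so that the matrices covered by \cite{SXL} are all covered here. We
make no optimality claim for it.

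\begin{lemma}[Iteration Property]\label{lem:iter}
If $\Delta>0$, every iteration of M-SP satisfies
\begin{equation}\label{iter}
\|\R_{(l+1)}\|^2\le\Big(1-\frac{\Delta}{8}\Big)\|\R_{(l)}\|^2+\frac{8\eta^2}{\Delta}.
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendices \ref{app:iter}--\ref{app:half}.\end{IEEEproof}

\begin{theorem}[Recovery Distortion Bound]\label{thm:main}
Suppose that $\delta_{s_1|d}<\delta_*$, or more generally that $\Delta>0$. Then
M-SP stops after finitely many iterations, and the following hold.

(i) The output satisfies
\begin{equation}\label{dist}
\|\X-\hat\X\|\le\frac{\max(\gamma,\,8\eta/\Delta)+\eta}{\sqrt{1-\delta_{s_1|d}}}.
\end{equation}
In particular, $\hat\X=\X$ when $\eta=\gamma=0$.

(ii) If the norm of each non-zero chunk of $\X$ exceeds the right side of
\eqref{dist}, then $\|\X-\hat\X\|\le\eta/\sqrt{1-\delta_{\bar s|d}}$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:thms}.\end{IEEEproof}

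\begin{remark}[Interpretation of Theorem \ref{thm:main}]
The conclusions have the same form as in \cite[Thm.~1]{RL}. The hypothesis is
weaker in both the order and the constant.
\begin{itemize}
\item \textbf{Conventional SP}: For $d=L=1$ and $s_c=0$, the condition reads
$\delta_{2\bar s}<\delta_*$.
\item \textbf{Effect of the Quality $s_c$}: The order $s_1$ decreases with $s_c$
once $s_c\ge|T_0|/2$. It is strictly below $s_2$ whenever $s_c<\bar s$.
\item \textbf{Constants}: The factor $8$ is not optimized. For small
$\delta_{s_2|d}$, the noise constant and the rate in \cite{RL} are better.
\end{itemize}
\end{remark}

\begin{theorem}[Convergence Speed]\label{thm:speed}
If $\Delta>0$ and $\|\Y\|>\gamma>8\eta/\Delta$, then M-SP stops within
\[
\left\lceil\frac{8}{\Delta}\ln\frac{\|\Y\|^2}{\gamma^2-(8\eta/\Delta)^2}\right\rceil
\]
iterations. For fixed $\Delta$ and $\gamma=9\eta/\Delta$, this is
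$O(\log\mathrm{SNR})$, where $\mathrm{SNR}=\|\X\|^2/\eta^2$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:thms}.\end{IEEEproof}

\section{Optimality of the Recovery Condition}

\begin{center}
\fbox{Challenge 2: Show that neither $\delta_*$ nor the order $1/\Delta$ in
Theorem \ref{thm:main} can be improved.}
\end{center}

\begin{theorem}[Sharpness]\label{thm:sharp}
Fix $d$, $L$, $|T_0|$ and $s_c$, and let $\gamma=0$ and $0<\Delta_0\le0.002$. For
every sufficiently large $\bar s$, there are instances with correct prior
information on which M-SP behaves as follows, however ties are broken.

(i) There is an instance with $\delta_{s_1|d}\le\delta_*+\Delta_0$, $\eta=0$ and
$\hat\X\ne\X$.

(ii) There is an instance with $\delta_{s_1|d}\le\delta_*-\Delta_0$, $\eta>0$ and
$\|\X-\hat\X\|\ge\eta/(25\Delta_0)$.
\end{theorem}
\begin{IEEEproof}See Appendix \ref{app:sharp}.\end{IEEEproof}

\begin{remark}[Interpretation of Theorem \ref{thm:sharp}]
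The number $\delta_*$ is the largest constant valid for all parameters, and it is
already the largest for conventional SP. In our examples every iterate misses the
same part of the support, so a different stopping rule would not help.

Moreover, no bound on $\delta_{3\bar s}$ alone can imply Theorem \ref{thm:main}
for SP. For small $\Delta_0$, the failing matrices in (i) have
$\delta_{3\bar s}<0.84$. On the other hand, the Gram matrix
$(1+\delta)\mathbf{I}-(\delta/\bar s)\mathbf{1}\mathbf{1}^T$ of size $3\bar s$
has $\delta_{2\bar s}=\delta$ and $\delta_{3\bar s}=2\delta$. Theorem
\ref{thm:main} therefore covers some matrices with $\delta_{3\bar s}=0.92$.
\end{remark}

\section{Application to Sparse Channel Estimation in Massive MIMO}

Consider a channel $\mathbf{H}$ with $N_t$ transmit and $N_r$ receive antennas,
trained by $N_p$ pilots at transmit SNR $P$. In \cite[Sec.~VI]{RL}, its
estimation is reduced to the model of Section II with $d=1$ and $L=N_r$. There
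$\N$ has $N_rN_p$ entries of zero mean and unit variance, and
$\|\hat{\mathbf{H}}-\mathbf{H}\|=\sqrt{N_t/(PN_p)}\,\|\hat\X-\X\|$. Suppose that
the prior information is correct and that the normalized pilot matrix $\Phi$ has
$\delta_{s_1|1}<\delta_*$. Then \eqref{dist} and $\mathbb{E}\eta\le\sqrt{N_rN_p}$
give
\[
\mathbb{E}\|\hat{\mathbf{H}}-\mathbf{H}\|\le
\sqrt{\frac{2N_t}{PN_p}}\left(\Big(1+\frac8\Delta\Big)\sqrt{N_rN_p}+\gamma\right).
\]
This extends \cite[Thm.~5]{RL} to a larger class of pilot matrices.

\section{Conclusions and Future Works}

We have shown that $\delta_{s_1|d}<0.46267\ldots$ guarantees stable recovery by
M-SP, and that both the constant and the order of the noise amplification are
optimal. Our examples keep $|T_0|$ and $s_c$ fixed while $\bar s$ grows. When
$s_c$ is a fixed fraction of $\bar s$, a larger threshold depending on that
fraction may hold, and we have not determined it.

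\appendices

\section{Proof of Lemma \ref{lem:pairs}}\label{app:pairs}

If $n=0$, take all six sets empty and apply \eqref{opt} to $z$ and $T$. Now let
$n>0$. Then $l\ge1$, so $S$ is admissible. Since $|A|\le s_1$,
\begin{equation}\label{nbound}
n\le|T\setminus A|=\bar s-|T\cap A|.
\end{equation}
Hence $T_\I$ and $T_\II$ can be chosen once the other four sets are found.

Put $E=T_0$ if $|S'\cap T_0|=s_c$, and $E=\emptyset$ otherwise. In the second
case, any single exchange keeps $S'$ admissible, so $S'$ indexes $\bar s$ largest
chunks of $z$. In both cases, \eqref{opt} thus gives
\begin{equation}\label{optE}
\|z_U\|\le\|z_{S'}\|\quad\text{whenever } |U|\le\bar s
\text{ and } |U\setminus E|\le|S'\setminus E|.
\end{equation}
A pair $(w,s)$ has \emph{type I} if $w\in W\setminus S'$ and $s\in S\cap S'$. It
has \emph{type II} if $w\in W\cap S'$, $s\in S\setminus(S'\cup T)$, and either
$s\in E$ or $w\notin E$. By \eqref{optE}, a type II pair satisfies
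$\|z_s\|\le\|z_w\|$. Choose disjoint pairs of these types greedily in three
rounds: first as many as possible inside $E$, then as many as possible outside
$E$, and then any that remain.

\emph{At least $n$ pairs are chosen.} We claim that the number of type II pairs
is $|(S\cup S')\setminus(U\cup T)|$ for one of
\[
U=S,\qquad U=S',\qquad U=(S'\cap E)\cup(S\setminus E).
\]
The first choice applies if $W\cap S'$ is exhausted, and the second if
$S\setminus(S'\cup T)$ is exhausted. Otherwise, some $w\in E$ and some
$s\notin E$ are left in these sets. Then round one used every eligible $s\in E$
and round two used every eligible $w\notin E$, which gives the third choice.

Each such $U$ is a subset of $S\cup S'$ and of an admissible set. The type I
pairs exhaust either $W\setminus S'$ or $S\cap S'$. In the former case, the total
number of pairs is
\[
|A\setminus(U\cup T)|=|T\cup A|-|T\cup U|\ge n.
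\]
In the latter case, it is at least
\[
|S\cap S'|+|S\cup S'|-|U|-|T\cap A|\ge\bar s-|T\cap A|\ge n.
\]
Keep the first $n$ pairs, and let $W_j,S_j$ collect the members of those of type
$j$. The first inequality in \eqref{prune} follows.

\emph{The second inequality.} It is \eqref{optE} for
$U^*=(T\cap A)\cup S_\I\cup W_\II$, after common indices are cancelled. By
\eqref{nbound}, $|U^*|\le\bar s$, which suffices if $E=\emptyset$. Otherwise
$E=T_0$ and $|S'\setminus E|=s_u$. Put $t_i=|T\cap A\cap E|$ and
$t_o=|(T\cap A)\setminus E|\le s_u$, and let $n_1$ be the number of pairs from
round one. Since $|U^*\setminus E|\le t_o+\max(0,n-n_1)$, it is enough to show
that
\begin{equation}\label{budget}
n-n_1\le s_u-t_o.
\end{equation}
If $s_1=|T_0|+2s_u$, then
$n\le|(T\cup A)\setminus E|-2s_u\le|T\setminus(A\cup E)|\le s_u-t_o$.

If $s_1=2\bar s$, then $n=\bar s-t_i-t_o-|S\cap J|$. Repeat the count above
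inside $E$. Now $U\in\{S,S'\}$, so $|U\cap E|\le|S\cap E|$. The two cases give
\[
n_1\ge|A\cap E|-|S\cap E|-t_i\ge s_c-|S\cap J|-t_i
\qquad\text{or}\qquad n_1\ge|S'\cap E|-t_i=s_c-t_i.
\]
Either one implies \eqref{budget}.

\section{Proof of Lemma \ref{lem:iter}}\label{app:iter}

Let $(\bar\delta,s_*)$ be $(\delta_*,s_1)$ or $(\frac12,s_2)$, whichever attains
the maximum in \eqref{margin}. Put
\[
\Lambda=1+\bar\delta,\qquad \beta=2\bar\delta/\Lambda,\qquad \varepsilon=\sqrt{0.3\Delta}.
\]
We treat the noise as an extra chunk that is never selected. Consider arrays
$k=(k',k_0)$ indexed by $\Omega=T\cup A\cup\{0\}$, with
$k_0\in\mathbb{C}^{M\times L}$, and define
\[
\Psi k=\big(\Phi k'+\varepsilon k_0,\ \sqrt{1-\varepsilon^2}\,k_0\big),\qquad
G=\Psi^H\Psi/\Lambda,\qquad B=\mathbf{I}-G.
\]
Call $k$ \emph{sparse} if $k'$ has at most $s_*$ non-zero chunks. For such $k$,
\[
\big|\|\Psi k\|^2-\|k\|^2\big|
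\le(\bar\delta-\Delta)\|k'\|^2+2\varepsilon\sqrt\Lambda\|k'\|\|k_0\|
\le\Big(\bar\delta-\Delta+\frac{\varepsilon^2\Lambda}{\bar\delta}\Big)\|k'\|^2
+\bar\delta\|k_0\|^2\le\bar\delta\|k\|^2,
\]
because $0.3\Lambda\le\bar\delta$. Consequently,
\begin{equation}\label{rip}
0\le B[k]\le\beta\|k\|^2\quad\text{for every sparse } k.
\end{equation}
Set $x=(\X,\N/\varepsilon)$, and give all estimates a zero chunk at index $0$.
For any estimate $\hat x$, the quantity $\Lambda G[x-\hat x]$ equals
$\|\Y-\Phi\hat x\|^2$ plus a constant. Define
\[
h=x-\hat\X_{(l)},\qquad e=x-z,\qquad g=Gh,\qquad
D=\big(\|\R_{(l+1)}\|^2-\|\R_{(l)}\|^2\big)/\Lambda.
\]
Away from index $0$, $\Lambda g$ agrees with $\Phi^H\R_{(l)}$. The normal
equations and the definition of $\Psi$ give
\begin{equation}\label{normal}
g_S=0,\qquad (Ge)_A=0,\qquad \Lambda g_0=\varepsilon\R_{(l)}+(1-\varepsilon^2)x_0.
\end{equation}
By \eqref{opt}, $\|g_{T\setminus J}\|\le\|g_{J\setminus T}\|$. Since $g_S=0$,
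this reads
\begin{equation}\label{merge}
\|g_{T\setminus A}\|\le\|g_W\|.
\end{equation}
Appendices \ref{app:main} and \ref{app:half} show that, for some
$\omega\in[0,0.9]$,
\begin{equation}\label{key}
\Lambda D\le1.38\|x_0\|^2-\tfrac78\|\varepsilon\R_{(l)}-\omega x_0\|^2.
\end{equation}
The inequality $\|k-\tilde k\|^2\ge\frac47\|k\|^2-\frac43\|\tilde k\|^2$ then
yields
\[
\Lambda D\le-\tfrac12\varepsilon^2\|\R_{(l)}\|^2+2.325\,\eta^2/\varepsilon^2
=-0.15\Delta\|\R_{(l)}\|^2+7.75\,\eta^2/\Delta,
\]
which implies \eqref{iter}.

\section{Proof of \eqref{key} for $(\bar\delta,s_*)=(\delta_*,s_1)$}\label{app:main}

We bound $D$ by a sum of quadratic forms, one for each index of $\Omega$, and
show that only the form at index $0$ can be positive.

\emph{Step 1: Constants.} Define the following numbers, shown to four decimals:
\begin{align*}
\phi&=\tfrac{r^2+2r-1}{2r}\approx0.7306, &
\xi&=\tfrac{1+r^2}{2r}\approx1.0357, &
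\nu&=\kappa-1\approx1.7221,\\
\lambda_1&=\tfrac{r(r+3)}{2\phi}\approx1.9750, &
\lambda_2&=\xi/r\approx1.3516, &
\psi&=\nu\lambda_2\approx2.3277,\\
\psi_1&=2\xi\phi+\lambda_2-\lambda_1\phi^2\approx1.8107, &
\chi&=1+r-\lambda_1\phi\approx0.3233, &
\tau&=\chi/\psi_1\approx0.1786,\\
\mu&=1/\nu-3/8\approx0.2057, &
\mu'&=\mu+9/16\approx0.7682, &
\sigma&=2+\mu-\lambda_1-\chi\tau\approx0.1729.
\end{align*}
Here $\beta\approx0.6326$ and $1/\beta=1+1/\nu$. Direct substitution gives
\begin{equation}\label{id1}
\phi+\xi=1+r,\quad \lambda_2(1+r^2)=2\xi^2,\quad
\lambda_2(1-r^2)=2\xi(1-\phi),\quad \chi=(\lambda_1-2r)\phi.
\end{equation}
Equation \eqref{quintic} can be written as
$2r^2(r+3)(r^2+2r-1)=(1+r^2)(1+r)^2$, that is,
$2\lambda_1\phi^2=\lambda_2(1+r\phi)$. Together with $\kappa=r^2+r+1/\phi$, it
gives
\begin{equation}\label{id2}
\psi+2\xi(1-\phi)=2\lambda_1\phi,\qquad \psi_1=3\lambda_1\phi^2-\lambda_2.
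\end{equation}

Put $t=h-\phi e$, $a=Bt$ and $b=Be$, so that $g=h-a-\phi b$. By \eqref{normal},
\begin{equation}\label{onA}
b=e\ \text{ and }\ t=g+a\ \text{ on } A,\qquad t=a\ \text{ on } S.
\end{equation}
At a fixed index $i$, we drop the subscript and write $ab$ for
$\langle a_i,b_i\rangle$, $a^2$ for $\|a_i\|^2$, and so on. Define
\[
Q=a^2+\psi b^2,\qquad Q_1=\psi_1(b+\tau a)^2,\qquad Q_2=Q-Q_1.
\]
Since $\psi_1(1/\psi+\tau^2)<0.84$, the Cauchy--Schwarz inequality shows that
$Q_2$ is a positive definite form in $(a,b)$.

\emph{Step 2: Averaging.} Take the sets of Lemma \ref{lem:pairs}, and put
$S_*=S_\I\cup S_\II$, $W_*=W_\I\cup W_\II$ and $T_*=T_\I\cup T_\II$. An array is
sparse if it vanishes on $n$ indices of $T\cup A$, and in particular if it is
supported on $A$. Let the letter $P$ stand for $W$ or $T$, let $k$ be a real
linear combination of $t$ and $e$, and put $f=Bk$. We claim that
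\begin{equation}\label{avg}
B[k]-\tfrac1\beta\|f\|^2+\|f_{P_*}\|^2+\tfrac1\nu\|f_{S_*}\|^2
\ge\tfrac1\nu B[f_{P_\II}-f_{S_\II}]\ge0.
\end{equation}
Independently for $j=\I,\II$, erase from $f$ the chunks in $P_j$ with probability
$\beta$, and otherwise those in $S_j$. The resulting array is always sparse. Let
$\bar f$ be its mean. Its mean squared norm is
\[
\Sigma=\langle f,\bar f\rangle=\|f\|^2-\beta\|f_{P_*}\|^2-(1-\beta)\|f_{S_*}\|^2.
\]
Taking expectations in the upper bound of \eqref{rip} gives
\[
B[\bar f]+\beta(1-\beta)\sum_{j}B[f_{P_j}-f_{S_j}]\le\beta\Sigma.
\]
By \eqref{onA}, $f=k$ on $S$. Hence $\beta k-\bar f$ vanishes on $S_*$, and
\[
0\le B[\beta k-\bar f]=\beta^2B[k]-2\beta\Sigma+B[\bar f].
\]
Each $f_{P_j}-f_{S_j}$ is sparse, so the terms of the sum over $j$ are
non-negative. Eliminating $B[\bar f]$ and dividing by $\beta^2$ proves
\eqref{avg}.

Apply \eqref{avg} with $P=W$ and $k=\sqrt{\psi_1}(e+\tau t)$. Write $Q_2$ as a
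sum of two squares of linear forms in $(a,b)$, and apply \eqref{avg} with $P=T$
to the same two linear forms in $(t,e)$. Let
\[
v=\phi(e+\tau a)_{W_\II}-\phi(e+\tau a)_{S_\II}.
\]
As $\psi_1/(\nu\phi^2)>1.9>5/3$, the three inequalities add up to
\begin{equation}\label{avgsum}
\tfrac53B[v]\le B[t]+\psi B[e]-\tfrac1\beta\sum_{\Omega}Q
+\sum_{W_*}Q_1+\sum_{T_*}Q_2+\tfrac1\nu\sum_{S_*}Q.
\end{equation}

\emph{Step 3: The new residue.} Define arrays $u,p$ supported on $A$ by
\[
u=\begin{cases}
a/2-t&\text{on } S_\I\cup W_\II,\\
-(g+3a/4)&\text{on the rest of } S',\\
x-h&\text{on } S\setminus S',\\
0&\text{elsewhere,}
\end{cases}
\qquad
p=\begin{cases}
a/2&\text{on } S_\I\cup W_\II,\\
(u-v)/4+5a/8&\text{on the rest of } A.
\end{cases}
\]
The estimate $\hat\X_{(l)}-u$ is supported on $S'$. By the optimality of the LS
fit on $S'$,
\[
D\le G[h+u]-G[h]=2\langle g,u\rangle+\|u\|^2-B[u].
\]
The array $t+u-p$ vanishes on $S_\I\cup W_\II$, so $B[t+u-p]\ge0$. Equivalently,
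\[
-B[u]\le B[t]+2\langle a,u-p\rangle+B[p]-2\langle u,Bp\rangle.
\]
We also have the identity
\[
B[p]-2\langle u,Bp\rangle=\tfrac53B[v]+\tfrac5{32}B[4p-u+v]
-\tfrac1{15}B[5v+3p]-\tfrac1{160}B[12p+5u-5v],
\]
in which every array is supported on $A$. Using \eqref{rip}, $5\beta/32<1/10$ and
\eqref{onA}, we obtain
\begin{equation}\label{newres}
D\le B[t]+\tfrac53B[v]+\sum_A c,\qquad
c\triangleq 2tu+u^2-2ap+\tfrac1{10}(4p-u+v)^2.
\end{equation}

\emph{Step 4: Splitting by index.} Insert \eqref{avgsum} into \eqref{newres}. Add
$2\xi(\langle t,b\rangle-\langle e,a\rangle)$, which is zero because $B$ is
self-adjoint. Also add the squared inequalities \eqref{merge} and \eqref{prune},
with weights $\lambda_1$, $\phi^2$ and $\lambda_2$. This gives
$D\le\sum_{i\in\Omega}q_i$, where $q_i$ is the sum of
\[
m\triangleq 2ta+\psi eb+2\xi(tb-ea)-Q/\beta
\]
and of those terms below that apply to $i$:
\begin{align*}
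&c\text{ on }A,\qquad Q_1\text{ on }W_*,\qquad Q_2\text{ on }T_*,\qquad Q/\nu\text{ on }S_*,\\
&\lambda_1g^2\text{ on }W,\qquad -\lambda_1g^2\text{ on }T\setminus A,\\
&\phi^2z^2\text{ on }W_\II,\qquad -\phi^2z^2\text{ on }S_\II,\qquad
\lambda_2z^2\text{ on }V,\qquad -\lambda_2z^2\text{ on }(T\cap A)\setminus S'.
\end{align*}
Outside $A$, we have $h=e=x$. From \eqref{id1}--\eqref{onA},
\begin{equation}\label{mform}
m=\begin{cases}
-2r\,xa+2\lambda_1\phi\,xb-Q/\beta&\text{outside } A,\\
F+\frac58a^2&\text{on } A,
\end{cases}
\qquad F\triangleq2g(a+\xi e)-\mu a^2-\lambda_2e^2.
\end{equation}
On $A\setminus(S_\I\cup W_\II)$, the choice of $p$ gives
\begin{equation}\label{mc}
m+c=F+u^2+2u\big(g+\tfrac34a\big)+\tfrac12av.
\end{equation}

\emph{Step 5: We have $q_i\le0$ for $i\ne0$.} The following five cases cover
$T\cup A$.

\emph{Case 1: $i\in T\setminus A$.} Since $Q_2\ge0$,
\[
q\le-2r\,xa+2\lambda_1\phi\,xb-Q/\nu-Q_1-\lambda_1(x-a-\phi b)^2.
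\]
Substitute $x=w+a+2\phi b$. By \eqref{id1} and \eqref{id2}, all terms containing
$b$ cancel, and
\[
q\le-\lambda_1w^2-2r\,wa-(2r+1/\nu+\chi\tau)a^2\le-r(w+a)^2\le0.
\]

\emph{Case 2: $i\in(T\cap A)\setminus S$.} Here $h=x$. If $i\notin S'$, then
$q=F-\lambda_2z^2$. With $w=t-\xi e$, we have $z=w+re$ and $g=w+\xi e-a$. Thus
\eqref{id1} gives
\[
q=2wa-(2+\mu)a^2-\lambda_2w^2\le-(w-a)^2\le0.
\]
If $i\in S'$, then $q=F-(g+\frac34a)^2$. Maximizing over $a$ and $e$,
\[
q=-g^2+\tfrac12ga+2\xi\,ge-\mu'a^2-\lambda_2e^2
\le\Big(-1+\frac1{16\mu'}+r\xi\Big)g^2\le0,
\]
since $1/(16\mu')<0.09$ and $r\xi<0.8$.

\emph{Case 3: $i\in S\setminus S_*$.} Here $g=0$ and $h=a+\phi e$. Also, $z=-e$
if $i\notin T$. If $i\in S'$, then $q\le-\mu'a^2\le0$. If $i\notin S'$, then
$u=z+(1-\phi)e-a$, and \eqref{mc} becomes
\[
m+c=\big(z+(1-\phi)e-\tfrac14a\big)^2-\mu'a^2-\lambda_2e^2.
\]
For $i\in T$, we have $q=m+c-\lambda_2z^2$. This is non-positive by
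Cauchy--Schwarz, because
\[
\frac{1+(1-\phi)^2}{\lambda_2}+\frac1{16\mu'}<0.8+0.09<1.
\]
For $i\notin T$, we have $q=(\phi e+\frac14a)^2-\mu'a^2-\lambda_2e^2$, and the
same argument applies since $\phi^2<1$.

\emph{Case 4: $i\in S_*$.} Here $g=0$, $t=a$ and $m+Q/\nu=a^2$. On $S_\I$, we
have $u=-a/2$ and $c=-\frac98a^2$, so $q=-\frac18a^2$. On $S_\II$, we have
$z=-e$, $u=-(a+\phi e)$ and $u-v=-(1-\phi\tau)a$. Therefore
\[
c=\phi^2e^2-a^2+\tfrac12(1-\phi\tau)a^2-\tfrac58a^2,\qquad
q=-\big(\tfrac18+\tfrac12\phi\tau\big)a^2\le0.
\]

\emph{Case 5: $i\in W$.} Here $x=h=0$, $z=-e$, $t=-\phi e$ and $g=-(a+\phi e)$.
The definitions of $\psi_1$, $\chi$ and $\sigma$ give
\[
F+\lambda_1g^2=-Q_1-\sigma a^2.
\]
If $i\notin S'$, it follows that $q\le-\sigma a^2\le0$. If
$i\in S'\setminus W_\II$, then
\[
q=-Q_1-\sigma a^2-\big(\phi e+\tfrac14a\big)^2+\lambda_2e^2
=-\big(c_1e^2+2c_2\,ea+c_3a^2\big),
\]
where $c_1=\psi_1+\phi^2-\lambda_2>0.99$, $0<c_2=\chi+\phi/4<0.51$ and
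$c_3=\chi\tau+\sigma+1/16>0.29$. As $c_1c_3>c_2^2$, we get $q\le0$. Finally, if
$i\in W_\II$, then $u=a/2+\phi e$ and $4p-u+v=(\frac32+\phi\tau)a$. Hence
$c=-\phi^2e^2-\frac34a^2+\frac1{10}(\frac32+\phi\tau)^2a^2$, and
\[
q=\Big(\tfrac58-\sigma-\tfrac34+\tfrac1{10}\big(\tfrac32+\phi\tau\big)^2\Big)a^2
\le(-0.125-0.172+0.266)\,a^2\le0.
\]

\emph{Step 6: The index $0$.} We now know that $D\le q_0$, and $q_0$ is given by
the first line of \eqref{mform}. Put $\varrho=\lambda_1\phi/\psi\approx0.6199$.
Completing squares and applying Cauchy--Schwarz,
\begin{align*}
q_0&=\beta(r^2+\psi\varrho^2)x^2
-\tfrac1\beta\big[(a+\beta rx)^2+\psi(b-\beta\varrho x)^2\big]\\
&\le\beta(r^2+\psi\varrho^2)x^2
-\frac{\big(a+\phi b+\beta(r-\phi\varrho)x\big)^2}{\beta(1+\phi^2/\psi)}.
\end{align*}
Since $a+\phi b=x-g$ at this index, \eqref{normal} shows that the last numerator
is $\|\varepsilon\R_{(l)}-\omega x_0\|^2/\Lambda^2$, where
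\[
\omega=\Lambda\big(1+\beta(r-\phi\varrho)\big)-1+\varepsilon^2\approx0.7526+\varepsilon^2.
\]
As $\varepsilon^2<0.14$, we have $0<\omega<0.9$. Finally,
$\Lambda\beta(r^2+\psi\varrho^2)\approx1.371<1.38$ and
$\Lambda\beta(1+\phi^2/\psi)\approx1.138<8/7$. This proves \eqref{key}.

\section{Proof of \eqref{key} for $(\bar\delta,s_*)=(\frac12,s_2)$}\label{app:half}

Now every array on $\Omega$ is sparse, so $0\preceq B\preceq\frac23\mathbf{I}$.
Hence $2B[k]-3\|Bk\|^2\ge0$ for all $k$. For $k=e$, an index contributes $-e^2$
to this expression if it is in $A$, and at most $x^2/3$ otherwise. Thus
\[
\|e_A\|^2\le\tfrac13\|x_{T\setminus A}\|^2+\tfrac13\|x_0\|^2.
\]
For $k=h$, an index contributes $\vartheta=-h^2+4hg-3g^2$. This is at most $g^2$
everywhere, equals $-3g^2$ on $W$, and is at most $4g^2-\frac37x^2$ on
$T\setminus A$. With \eqref{merge}, we obtain
\[
\|g_A\|^2\ge\tfrac37\|x_{T\setminus A}\|^2-\vartheta_0.
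\]
The optimality of $z$ gives $G[e]\le G[h-g_A]\le G[h]-\|g_A\|^2$. By
\eqref{normal}, $G[x-z_{S'}]\le G[e]+\|z_{A\setminus S'}\|^2$. By \eqref{opt},
$\|z_{A\setminus S'}\|\le\|z_{A\setminus T}\|\le\|e_A\|$. Therefore
\[
D\le\|e_A\|^2-\|g_A\|^2\le\tfrac13\|x_0\|^2+\vartheta_0
=\tfrac23\|x_0\|^2-3\big\|g_0-\tfrac23x_0\big\|^2.
\]
Since $\Lambda=\frac32$, \eqref{normal} turns this into
$\Lambda D\le\|x_0\|^2-2\|\varepsilon\R_{(l)}-\varepsilon^2x_0\|^2$. This implies
\eqref{key} with $\omega=\varepsilon^2$.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:speed}}\label{app:thms}

The deduction from the iteration property follows \cite{RL}. The residue strictly
decreases until M-SP stops, and there are finitely many supports, so M-SP does
stop. Under the first stopping rule, the output residue is at most $\gamma$.
Under the second, $\|\R_{(l)}\|\le\|\R_{(l+1)}\|$ and \eqref{iter} give
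$\|\R_{(l)}\|\le8\eta/\Delta$. Since $\X-\hat\X$ has at most $s_1$ non-zero
chunks,
\[
\sqrt{1-\delta_{s_1|d}}\,\|\X-\hat\X\|\le\|\Y-\Phi\hat\X\|+\eta,
\]
and \eqref{dist} follows. Under the hypothesis of (ii), a missed chunk would
contradict \eqref{dist}. Thus $\hat\X-\X$ is the LS fit to $\N$ on at most
$\bar s$ chunks, and its norm is at most $\eta/\sqrt{1-\delta_{\bar s|d}}$.

Iterating \eqref{iter} gives
$\|\R_{(l)}\|^2\le\exp(-l\Delta/8)\|\Y\|^2+(8\eta/\Delta)^2$. The right side is
at most $\gamma^2$ for the value of $l$ in Theorem \ref{thm:speed}.

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

It suffices to treat $d=L=1$. For the general case, replace $\Phi$ by
$\Phi\otimes\mathbf{I}_d$, and multiply each entry of the signal and of the noise
by one fixed $d\times L$ matrix of unit norm. With $\phi,\xi,\nu$ as in Appendix
\ref{app:main}, put
\[
\alpha_1=\frac{\phi-1/2}{\xi}\approx0.2226,\qquad
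\alpha_2=\frac1{2\phi}\approx0.6844,\qquad H=1+\alpha_1+\alpha_2.
\]
The definitions give
\begin{equation}\label{id3}
(1+r^2)\alpha_1+2\alpha_2=\nu,\qquad r^2\alpha_1+\alpha_2=\kappa-H,\qquad
1+(1+r)\alpha_1=\phi H.
\end{equation}
Take $(\zeta,c)=(-\Delta_0,0)$ for (i), and $(\zeta,c)=(5\Delta_0,10\Delta_0)$
for (ii). Below, $\bar s$ is first taken large, and then $\epsilon>0$ is taken
small.

\emph{Construction.} Write $s_u=m+n+1$, where $m/n\to r^2\alpha_1/\alpha_2$ as
$\bar s\to\infty$, and let $\rho=\sqrt{\alpha_2/n}$. The index set is the
disjoint union of $T_0$, a single index $\star$, and sets $T_1,T_2,O$ of sizes
$m$, $n$ and $m+2n+1$. Fix $C\subseteq T_0$ with $|C|=s_c$, and $O_1\subseteq O$
with $|O_1|=m+n$. Let $w$ equal $\rho/r$ on $T_1$, $\rho$ on $T_2\cup O$, and $0$
elsewhere. Then $\|w_{T_1}\|^2\to\alpha_1$, $\|w_{T_2}\|^2=\alpha_2$ and
$\|w\|^2\to\nu+\alpha_2$. Define
\[
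\Gamma=(\kappa+\zeta)\mathbf{I}-ww^T
+\epsilon\big(\mathbf{1}_\star\mathbf{1}_{O_1}^T+\mathbf{1}_{O_1}\mathbf{1}_\star^T\big).
\]
Its least eigenvalue tends to $1-\alpha_2+\zeta$, so
$\Gamma\succeq\frac14\mathbf{I}$. Put $\Phi=\Gamma^{1/2}$ and
$\N=-c\,\Gamma^{-1/2}w$. The signal $x$ equals $1$ on $C$, $\epsilon^{-2}$ at
$\star$, $(1+r)w$ on $T_1$, $2\phi w$ on $T_2$, and $0$ elsewhere. Its support is
admissible.

\emph{The run of M-SP.} The initial correlations have order $\epsilon^{-2}$ at
$\star$ and order $\epsilon^{-1}$ on $O_1$. They are bounded elsewhere, and
within $T_0$ they are non-zero exactly on $C$. Hence the first support is
$C\cup\{\star\}\cup O_1$. We show that any support
\begin{equation}\label{trap}
S=C\cup\{\star\}\cup O',\qquad O'\subseteq O,\quad |O'|=m+n,
\end{equation}
is followed by a support of the same form.

For an LS fit on a set $U\supseteq C\cup\{\star\}$, the error and the
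correlations do not depend on $x_\star$, and they are continuous in $\epsilon$.
There are finitely many sets $U$, so strict comparisons may be checked at
$\epsilon=0$. There the normal equations give the coefficients $x_i-\theta_Uw_i$
on $U$ and the correlations $(\kappa+\zeta)(x_i-\theta_Uw_i)$ outside $U$, where
\[
\theta_U=\frac{c+\sum_{i\notin U}w_ix_i}{\kappa+\zeta-\|w_U\|^2}.
\]
For $S$ as in \eqref{trap}, equation \eqref{id3} gives
\[
\theta_S\to\frac{\phi H+c}{H+\zeta}\in(\phi,\ \phi+0.02).
\]
In units of $(\kappa+\zeta)\rho$, the correlations have magnitude
$(1+r-\theta_S)/r>1$ on $T_1$, $\theta_S>\phi$ on $O\setminus O'$, and
$2\phi-\theta_S<\phi$ on $T_2$. They vanish elsewhere. Since
$|T_1|+|O\setminus O'|=s_u$, the merged set satisfies
$A\setminus T_0=\{\star\}\cup T_1\cup O$. By \eqref{id3} again,
\[
\theta_A\to\frac{1+c}{1+\zeta}\in(1,\ 1.02).
\]
The coefficients of $z$ thus have magnitude $\theta_A\rho>\rho$ on $O$ and
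$(1+r-\theta_A)\rho/r<\rho$ on $T_1$. They agree with $x$ on $T_0$, and $z_\star$
is the largest. The refinement therefore returns a set of the form \eqref{trap}.
No iterate meets $T_2$, and so
\[
\|x-\hat x\|\ge\|x_{T_2}\|=\sqrt{2\phi}>1.
\]

\emph{The RIP constant and the noise.} Any set $U$ of at most
$s_1\le|T_0|+2(m+n+1)$ indices has $\|w_U\|^2\le\nu+o(1)$. The corresponding
submatrix of $\Gamma$ has its eigenvalues in
$[1+\zeta-o(1),\,\kappa+\zeta+o(1)]$. Multiply $\Phi$ and $\N$ by
$\sqrt{2/(\kappa+1+2\zeta)}$, which changes no decision of M-SP. Then
\[
\delta_{s_1|1}\le\frac{\kappa-1}{\kappa+1+2\zeta}+o(1)
=\delta_*-\frac{2\delta_*}{\kappa+1+2\zeta}\,\zeta+o(1),
\]
and the last fraction lies between $0.24$ and $0.25$. This gives the stated
bounds on the RIP constant. In (i), $\eta=0$, and the eigenvalues of the whole
scaled Gram matrix lie in $[0.165,1.47]$, as used in Section IV. In (ii),
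$\eta\le2c\|w\|\sqrt{2/(\kappa+1)}\le25\Delta_0$, so the error exceeds
$\eta/(25\Delta_0)$. This proves the theorem.

To obtain an under-determined example, take the direct sum of $\Phi$ with any
wide matrix having a smaller RIP constant of order $s_1$. The added columns have
zero correlations and are never selected.

\end{document}
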